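# The Optimal Coverage Accuracy of High-Dimensional Vector Autoregressive Bootstraps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a single bootstrap distribution can calibrate two-sided confidence intervals for all subsets and contrasts of the means of a stable vector autoregression (VAR) with $T$ observations and $N=\lceil T^a\rceil$ series. For well-conditioned Gaussian VARs and conditionally Gaussian bootstraps computed from demeaned data, the minimax coverage error is $T^{-1}$ if $a<1$ and $T^{-5/6}$ if $a>1$, up to logarithms. For $a\ge 4/3$, the rate $T^{-5/6}$ remains optimal when the VAR has only four nonzero coefficients. There it is attained by a lasso VAR bootstrap with serially dependent multipliers, whereas independent multipliers give $T^{-1/2}$. A related lower bound covers non-Gaussian resampling schemes. The $T^{-5/6}$ upper bounds extend to light-tailed i.i.d. errors with a Stein kernel, through a second-order Gaussian approximation for linear processes.

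## 1 Introduction

We study the coverage accuracy of bootstrap confidence intervals for the means of a high-dimensional VAR. Adamek, Smeekes and Wilms (2023) fit the VAR by the lasso, multiply the residuals by independent Gaussian weights, and prove that the resulting bootstrap is consistent for the maximum absolute mean. They suggest a bias-corrected version, in the spirit of Kilian (1998), as a next step. In fixed dimension, a main attraction of autoregressive bootstraps is their higher-order accuracy; see Bose (1988) and Choi and Hall (2000). We ask how much of that accuracy any correction can recover when $N$ exceeds $T$.

Consider conditionally Gaussian bootstraps computed from demeaned data, which include the usual Gaussian multiplier methods. Over well-conditioned stable Gaussian VARs with $N=\lceil T^a\rceil$, their minimax two-sided coverage error, taken over subsets and contrasts of the means, is

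$$
T^{-1}\quad\text{if }0<a<1,\qquad\qquad T^{-5/6}\quad\text{if }a>1,
$$

up to logarithms. For $a\ge4/3$, even extreme sparsity does not improve the second rate. For $a>1$, we also show that any bootstrap based on demeaned data which estimates the sampling distributions at rate $T^{-1/2}$ has worst-case coverage error at least $T^{-1/2-o(1)}$. A bias correction can therefore give a polynomial refinement only by making the bootstrap distribution polynomially noisier.

The obstruction is positive semidefiniteness. When $N$ is large, every positive semidefinite estimator of the long-run covariance, however nonlinear, behaves locally like a kernel estimator with a nonnegative spectral window. With effective bandwidth $b$, it has variance $b/T$, and it has bias $T^{-1/2}b^{-2}$ at autoregressive coefficients of size $T^{-1/2}$. These balance at $b=T^{1/6}$.

Gaussian approximations for maxima go back to Chernozhukov, Chetverikov and Kato (2013). Time series versions include Zhang and Wu (2017), Chang, Chen and Wu (2024), and Jirak, Peer and Wu (2026), who reach the rate $T^{-1/2}$ up to logarithms. These are first-order results. For independent data, Koike (2024) and Das (2026) obtain coverage errors of order $T^{-1}$ or smaller, and our upper bounds build on the Stein kernel method of Fang and Koike (2021) and Koike (2024). In fixed dimension, the cost of positivity for quadratic estimators is well known; see Andrews (1991) and Lazarus, Lewis and Stock (2021). There it can be avoided by a nonlinear correction, as in Politis (2011). Our lower bounds allow all such corrections. In that respect they resemble the bias-variance bounds of Derumigny and Schmidt-Hieber (2023) for other models.

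Section 2 introduces the bootstrap and the accuracy criteria. Section 3 gives the second-order approximation, which Section 4 applies to VARs with and without sparsity. Section 5 contains the lower bounds, Section 6 derives the optimal rates, and Section 7 concludes.

*Notation.* We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for vector norms and the induced matrix norms, and $\|\cdot\|_F$ for the Frobenius norm. For an array, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm sum}$ are the maximum and the sum of the absolute entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Positive constants $c,C$ may change between lines and do not depend on $N$ or $T$. Let $\ell=\log(NT)$, with $T\ge3$.

For numbers, $x\lesssim y$ means $|x|\le C\ell^Cy$. For a random array $W$ with at most $(NT)^C$ entries, $W\lesssim y$ means that every entry has $L_q$ norm at most $C(q\ell)^Cy$ for all $q\ge2$. Such bounds can be multiplied. Taking $q\ge\ell$ shows that they pass to $\|W\|_{\max}$, and that $\|W\|_{\max}\le C\ell^Cy$ with probability at least $1-T^{-2}$.

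## 2 Vector Autoregressive Bootstrap with Dependent Multipliers

### 2.1 Bootstrap Procedure

We observe $x_t=\mu+y_t\in\mathbb R^N$, where

$$
y_t=\sum_{k=1}^KA_ky_{t-k}+\epsilon_t,\qquad t=1,\dots,T. \tag{1}
$$

The order $K$ is fixed, $y_t=0$ for $t<1$, and the errors are i.i.d. with mean zero and covariance $\Sigma_\epsilon$. Let $S=\sqrt T(\bar x-\mu)$. Put $\tilde x_t=x_t-\bar x$ for $t\ge1$ and $\tilde x_t=0$ for $t<1$.

Let $\kappa$ be an even, positive semidefinite $C^2$ function that vanishes outside $(-1,1)$ and has $\kappa(0)=1$, such as the Parzen kernel. Write $\kappa_b(h)=\kappa(h/b)$. Throughout, $1\le b\le T^{1/3}$.

**Algorithm 1 (VAR bootstrap with dependent multipliers).**

1. Compute estimates $\hat A_1,\dots,\hat A_K$ from the demeaned data.
2. Form the residuals $\hat\epsilon_t=\tilde x_t-\sum_k\hat A_k\tilde x_{t-k}$.
3. Independently of the data, draw centered, jointly Gaussian $\gamma_1,\dots,\gamma_T$ with $\mathbb E\gamma_s\gamma_t=\kappa_b(s-t)$.
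4. Generate $x_t^*=\sum_k\hat A_kx^*_{t-k}+\gamma_t\hat\epsilon_t$ from zero initial values, and return $S^*=T^{-1/2}\sum_tx_t^*$.

**Remark 1.** For $b=1$ this is the algorithm of Adamek et al. (2023). For $b>1$ it combines VAR prewhitening (Andrews and Monahan, 1992) with the dependent wild bootstrap (Shao, 2010), much like the post-blackening of Davison and Hinkley (1997). Our contribution is its rate and optimality.

### 2.2 Accuracy of Bootstrap Inference on Means

One bootstrap sample is usually used for many statistics. The stepdown method of Romano and Wolf (2005), for example, takes maxima over subsets. We therefore consider

$$
Q_V=\|VS\|_\infty,\qquad V\in\mathcal V=\{V\in\mathbb R^{p\times N}:\ p\le N,\ \|V\|_\infty\le2,\ VV'\succeq I\}.
$$

This family contains the maximum over any subset of the means and every contrast $|S_j-S_k|$.

A *bootstrap* is any measurable rule that maps the demeaned data to the law $\mathbb P^*$ of a vector $S^*\in\mathbb R^N$. It is *Gaussian* if that law is $N(0,\hat\Sigma)$ for some data-dependent $\hat\Sigma\succeq0$. Algorithm 1 is Gaussian for every choice of estimator.

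Let $F_V$ and $F_V^*$ be the distribution functions of $Q_V$ and of $\|VS^*\|_\infty$ under $\mathbb P^*$, and let $\hat c_V(u)=\inf\{y:F_V^*(y)\ge u\}$. Fix a nondegenerate compact interval $\mathcal I\subset(0,1)$ of nominal levels, such as $[0.90,0.95]$. The coverage error $\mathcal E$ and the estimation error $\mathcal D$ are defined by

$$
\mathcal E=\sup_{V\in\mathcal V,\,u\in\mathcal I}\big|\mathbb P(Q_V\le\hat c_V(u))-u\big|,\qquad
\mathcal D^2=\sup_{V\in\mathcal V}\mathbb E\sup_y|F_V^*(y)-F_V(y)|^2 .
$$

## 3 Second-Order Approximation for Linear Processes

In this section $y_t=\sum_{j=0}^{t-1}B_j\epsilon_{t-j}$ is a general linear process. Define

$$
\mathcal B=\sum_{j\ge0}B_j,\qquad \Gamma(h)=\Gamma(-h)'=\sum_{j\ge0}B_{j+h}\Sigma_\epsilon B_j'\quad(h\ge0),\qquad \Sigma=\mathcal B\Sigma_\epsilon\mathcal B'=\sum_h\Gamma(h).
$$

The assumptions come in two versions, indexed by $\nu\in\{\infty,2\}$. For a vector $v$, let $|v|_*=\|v\|_1$ if $\nu=\infty$ and $|v|_*=\|v\|_2$ if $\nu=2$.

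**Assumption 1.** The smallest eigenvalue of $\Sigma$ is at least $c$.

**Assumption 2.** The errors have a Stein kernel, that is, a matrix function $\tau$ with $\mathbb E[\epsilon_tf(\epsilon_t)]=\mathbb E[\tau(\epsilon_t)\nabla f(\epsilon_t)]$ for all bounded $C^1$ functions $f$ with bounded gradient. For $|v_1|_*,|v_2|_*\le1$ and $q\ge2$,

$$
\|v_1'\epsilon_t\|_{L_q}+\|v_1'\tau(\epsilon_t)v_2\|_{L_q}\le Cq^2 .
$$

**Assumption 3.** $\|B_j\|_\nu\le\psi\theta^j$ for all $j\ge0$, with constants $\psi\ge1$ and $0<\theta<1$.

Assumption 2 takes the place of Cramér's condition, as in Koike (2024). Gaussian errors satisfy it with $\tau=\Sigma_\epsilon$ if their variances ($\nu=\infty$) or covariance eigenvalues ($\nu=2$) are bounded. It allows skewness; see Fathi (2019) and Section 2.1 of Koike (2024) for log-concave and copula examples. It excludes discrete errors and polynomial tails.

We need a description of the leading error of a covariance estimator. An *elementary form of width $b$* is

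$$
\frac1T\sum_{s,t}w_{st}\big\{(v_1'\epsilon_s)(v_2'\epsilon_t)-\mathbb E(v_1'\epsilon_s)(v_2'\epsilon_t)\big\},
$$

where $|v_1|_*,|v_2|_*\le1$, $|w_{st}|\le1$, and all absolute row and column sums of $(w_{st})$ are at most $b$. A random scalar or matrix *has width $b$* if each entry is a series of elementary forms whose absolute coefficients have sum $\lesssim1$. All weights, vectors and coefficients here are nonrandom.

**Theorem 1 (Second-order coverage bound).** *Let Assumptions 1–3 hold for either value of $\nu$. Suppose that a Gaussian bootstrap satisfies $\|\hat\Sigma-\Sigma-\Xi\|_{\max}\le r$ with probability at least $1-C/T$, where $r$ is nonrandom and $\Xi$ has width $b$. Then*

$$
\mathcal E\lesssim r+b/T,\qquad \mathcal D^2\lesssim r^2+b/T .
$$

The centered error $\Xi$ is of order $\sqrt{b/T}$, but only its square affects coverage. Skewness, and the dependence between $S$ and $\hat\Sigma$, produce terms of order $T^{-1/2}$. These cancel because the statistics are two-sided.

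## 4 Application to VAR Models

### 4.1 Sparse VARs

Let $\mathbb A$ and $\hat{\mathbb A}$ be the true and estimated companion matrices of (1).

**Assumption 4.** $\|\mathbb A^j\|_\infty\le\psi\theta^j$ for all $j\ge0$. Moreover, $\mathbb P(\|\hat{\mathbb A}-\mathbb A\|_\infty>\xi)\le C/T$ for some $\xi\le(1-\theta)/(2\psi)$.

**Theorem 2 (Accuracy of Algorithm 1).** *Under (1) and Assumptions 1, 2 and 4 with $\nu=\infty$, Algorithm 1 satisfies*

$$
\mathcal E\lesssim\frac{\xi}{b^2}+\frac bT,\qquad \mathcal D^2\lesssim\frac{\xi^2}{b^4}+\frac bT .
$$

The lasso minimizes, in each equation, the mean squared residual plus $2\lambda$ times the $\ell_1$ norm of the coefficients.

**Corollary 1 (Lasso).** *Let Assumptions 1 and 2 hold with $\nu=\infty$, and let $\|\mathbb A^j\|_\infty\le\psi\theta^j$. Suppose that each row of $(A_1,\dots,A_K)$ has at most $s\ge1$ nonzero entries, and that $(\Gamma(l-k))_{k,l=1}^K\succeq cI$. Take $\lambda=C_1\ell^{C_1}T^{-1/2}$ with $C_1$ sufficiently large, and let $s\lambda$ be below a sufficiently small constant. Then Assumption 4 holds with $\xi=Cs\lambda$. With $b=(s\sqrt T)^{1/3}$,*

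$$
\mathcal E\lesssim s^{1/3}T^{-5/6}.
$$

### 4.2 VARs without Sparsity

For lag weights $w$, write

$$
\hat\Gamma[w]=\frac1T\sum_{s,t=1}^Tw(s-t)\tilde x_s\tilde x_t',\qquad \Gamma[w]=\sum_hw(h)\Gamma(h).
$$

Let $\Pi(M)$ be a measurably chosen positive semidefinite matrix nearest to $M$ in $\|\cdot\|_{\max}$, as in Datta and Zou (2017). Projecting a whole estimator can move it by $T^{-1/2}$, so we project only a small correction. With $b=T^{1/6}$ and $\pi=\min(1,\ell/b^2)$, set

$$
\hat\Sigma=(1-\pi)\hat\Gamma[\kappa_b]+\pi\,\Pi(\hat\Gamma[w]),\qquad
w(h)=\frac{1-(1-\pi)\kappa_b(h)}{\pi}\,1\{|h|\le\ell^2\}. \tag{2}
$$

**Theorem 3 (Accuracy without sparsity).** *Let Assumptions 1–3 hold with $\nu=2$.*

1. *The Gaussian bootstrap with covariance (2) has $\mathcal E\lesssim T^{-5/6}$.*
2. *Suppose that the errors are Gaussian and $N\le cT/\ell^2$, with $c$ sufficiently small. Then the Gaussian bootstrap with $\hat\Sigma=\Pi(\hat\Gamma[1\{|h|\le\ell^2\}])$ has $\mathcal E\lesssim T^{-1}$.*

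## 5 Limits to Bootstrap Accuracy

We use two classes of Gaussian VAR(1) models with coefficient matrix $A$.

- In $\mathcal S_N$, the matrix $A$ has at most four nonzero entries, each at most $1/8$ in absolute value. Also $\Sigma_\epsilon\succeq I/4$, and the error variances are at most $4$.
- In $\mathcal G_N$, we have $\|A\|_2\le1/2$ and $I/4\preceq\Sigma_\epsilon\preceq4I$.

The model conditions of Corollary 1 hold uniformly on $\mathcal S_N$, and those of Theorem 3 hold uniformly on $\mathcal G_N$.

**Theorem 4 (Sparse VARs, arbitrary bootstraps).** *Let $N\ge T$, with $T$ sufficiently large. For any bootstrap, put $v=\sup_{\mathcal S_N}\mathcal D^2+1/T$ and $\beta=\sup_{\mathcal S_N}\mathcal E+v$. Then*

$$
\Big(\beta\log T+\frac{\sqrt T}{N}\Big)v^2\ge cT^{-5/2}. \tag{3}
$$

*This remains true if $\mathcal E$ and $\mathcal D$ are computed only from the statistics $\max(|S_j|,|S_k|)$.*

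*For a Gaussian bootstrap, with $\mathcal E$ computed over all of $\mathcal V$, (3) also holds with $\beta=v=\sup_{\mathcal S_N}\mathcal E+1/T$.*

The term $\sqrt T/N$ weakens (3) when $N<T^{4/3}$. The next theorem removes it by using the fact that the eigenvectors of $\Sigma_\epsilon$ are unknown.

**Theorem 5 (Stable VARs, Gaussian bootstraps).** *Every Gaussian bootstrap has $\sup_{\mathcal G_N}\mathcal E\ge c/T$. For each $a>1$ there are $c_a>0$ and $T_a$ such that, if $T\ge T_a$ and $N\ge T^a$, every Gaussian bootstrap has*

$$
\sup_{\mathcal G_N}\mathcal E\ge c_a\,T^{-5/6}(\log T)^{-1/3}.
$$

**Remark 2.** These bounds concern one resampling distribution that supplies the critical values for all $V$. They cover any bias correction of the VAR coefficients or of the covariance matrix that is based on the demeaned data. They do not cover studentized statistics, or critical values recalibrated separately for each $V$.

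## 6 Optimal Rates

Write $\approx$ for equality of orders up to powers of $\log T$.

**Corollary 2.** *Let $N=\lceil T^a\rceil$. Infima are over Gaussian bootstraps, and the lasso is tuned as in Corollary 1.*

1. *$\inf\sup_{\mathcal G_N}\mathcal E\approx T^{-1}$ if $0<a<1$, and $\inf\sup_{\mathcal G_N}\mathcal E\approx T^{-5/6}$ if $a>1$.*
2. *If $a\ge4/3$, then $\inf\sup_{\mathcal S_N}\mathcal E\approx T^{-5/6}$. This is also the minimax order of $\mathcal E+\mathcal D^2$ over $\mathcal S_N$ among all bootstraps. Algorithm 1 with the lasso and $b=T^{1/6}$ attains both.*
3. *Let $0\le d<1/6$ and $a>1+2d$. Every bootstrap with $\sup_{\mathcal S_N}\mathcal D^2\le T^{d-1+o(1)}$ has $\sup_{\mathcal S_N}\mathcal E\ge T^{-1/2-2d-o(1)}$. Algorithm 1 with the lasso and $b=T^d$ attains both bounds.*

The case $d=0$ shows that, for $a>1$, the lasso bootstrap with independent multipliers has worst-case coverage error $T^{-1/2+o(1)}$. By Theorem 1 and Lemma A.2, the dependent wild bootstrap with $b=T^{1/3}$ and no fitted VAR already has $\mathcal E\lesssim T^{-2/3}$. Combining the two devices gives the optimal rate.

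## 7 Conclusion

For Gaussian bootstraps of well-conditioned stable Gaussian VARs, the optimal exponent of the two-sided coverage error drops from $1$ to $5/6$ once $N$ is polynomially larger than $T$. In sparse models, serially dependent multipliers are enough to reach that rate. We have not determined the rate at $a=1$, or over $\mathcal S_N$ for $1<a<4/3$. The upper bounds also keep $\psi$ and $\theta$ fixed, so they do not cover persistence that increases with $T$.

## Appendix A: Preliminary Lemmas

Lemmas A.1–A.5 serve the upper bounds and are stated under Assumptions 1–3.

**Lemma A.1.** *Let the pairs $(U_t,W_t)$, $t\le T$, be independent, with centered components that are $\lesssim1$. For nonrandom weights,*

$$
\sum_ta_tU_t\lesssim\|a\|_2,\qquad \sum_{s,t}w_{st}(U_sW_t-\mathbb EU_sW_t)\lesssim\|w\|_F .
$$

*In particular, a matrix of width $b$ is $\lesssim\sqrt{b/T}$.*

**Lemma A.2.** *If $\sup_h|w(h)|\lesssim1$ and $\sum_h|w(h)|\lesssim b$, then $\hat\Gamma[w]=\Gamma[w]+\Xi+R$, where $\Xi$ has width $b$ and $R\lesssim b/T$.*

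For $Z\sim N(0,\Omega)$ in $\mathbb R^p$, $p\le N$, let $G_\Omega(y)=\mathbb P(\|Z\|_\infty\le y)$. If $Z$ has a density $\phi_\Omega$, define

$$
f_\Omega(x,y)=\int_{-y}^y\!\cdots\!\int_{-y}^y\phi_\Omega(z-x)\,dz,\qquad x\in\mathbb R^p,\ y\in\mathbb R,
$$

with oriented integrals. This function is smooth and even in $x$. For $y\ge0$ it equals $\mathbb P(\|x+Z\|_\infty\le y)$. The symbol $\nabla$ applied to it means differentiation in $x$. The next lemma is a version of bounds in Anderson, Hall and Titterington (1998) and Fang and Koike (2021).

**Lemma A.3.** *If $\Omega\succeq\sigma^2I$, the absolute values of all partial derivatives of $f_\Omega$ of order $k$ in $(x,y)$ sum to at most $C_k\sigma^{-k}\ell^{k/2}$ at every point.*

In the next two lemmas $\Omega=V\Sigma V'$ with $V\in\mathcal V$. Thus $\Omega\succeq cI$ and $\|\Omega\|_{\max}\le C$.

**Lemma A.4.** *If $\Omega+\Delta\succeq0$ and $\|\Delta\|_{\max}\le1$, then uniformly in $y\ge0$,*

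$$
G_{\Omega+\Delta}(y)-G_\Omega(y)-\tfrac12\langle\Delta,\nabla^2f_\Omega(0,y)\rangle\lesssim\|\Delta\|_{\max}^2+1/T .
$$

**Lemma A.5.** *Let the scalar $L$ have width $b$, and let $y_0>0$ be a constant. Uniformly in $y\ge y_0$,*

$$
\mathbb P(Q_V\le y+L)-G_\Omega(y)\lesssim b/T .
$$

*If $L=0$, this holds for all $y$.*

The lower bounds use the following local models. Let $I/2\preceq\Sigma_0\preceq I$, $\|\Delta\|_F\le1$, $h\in\{0,1\}$ and $|\vartheta|\le\vartheta_T=1/(10\sqrt T)$. Set

$$
x_t=\Sigma_0^{1/2}g_t,\qquad g_t=\vartheta\Delta g_{t-h}+\eta_t,\qquad \eta_t\overset{\rm iid}\sim N(0,I),\quad g_0=0. \tag{A.1}
$$

These models belong to $\mathcal G_N$. Their long-run covariance has eigenvalues in $[1/4,2]$ and satisfies, in spectral norm,

$$
\Sigma=\Sigma_0+\vartheta\Sigma_0^{1/2}(\Delta+\Delta')\Sigma_0^{1/2}+O(1/T). \tag{A.2}
$$

The score for $\vartheta$ at zero is $s_h(\Delta)=\sum_tg_t'\Delta g_{t-h}-1\{h=0\}\,T\operatorname{tr}\Delta$. Let $J$ be the $T\times T$ lag matrix, so that $(Jz)_t=z_{t-1}$ with $z_0=0$.

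**Lemma A.6.** *In (A.1), let $V$ have at most two rows and satisfy $I\preceq VV'\preceq4I$. Then $\operatorname{Cov}(VS)=V\Sigma V'+O(1/T)$. For every function $\hat c$ of the demeaned data, $|\mathbb P(Q_V\le\hat c)-\mathbb EF_V(\hat c)|\le C/T$.*

**Lemma A.7.** *Fix $\Sigma_0,\Delta,h$ in (A.1), and let $\beta\ge1/T$. Suppose that a statistic $U$ satisfies $|U|\le C$ and $|\mathbb E_\vartheta U-a_0-a_1\vartheta|\le C\beta$ for all $|\vartheta|\le\vartheta_T$. Then*

$$
|\mathbb E_0[Us_h(\Delta)]-a_1|\le C\beta\sqrt T\log T .
$$

**Lemma A.8.** *For a Gaussian bootstrap, let $H_{jk}=\hat\Sigma_{jk}1\{\hat\Sigma_{jj}\le8,\ \hat\Sigma_{kk}\le8\}$. Then $H\succeq0$ and $\|H\|_{\max}\le8$. In every model (A.1),*

$$
|\mathbb EH_{jk}-\Sigma_{jk}|+\mathbb E(H_{jk}-\Sigma_{jk})^2\le C(\mathcal E+1/T).
$$

The next lemma uses the frequency splitting of Nash (1958).

**Lemma A.9.** *Let $W\succeq0$ be $T\times T$. Suppose that $|\langle W,J^h\rangle-1|\le\delta$ for $h=0,1$, and that $\|W\|_F^2\le v$ with $v\ge1/T$. Then $\delta T^2v^2\ge2^{-12}$.*

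The last lemma is related to likelihood ratio calculations for spiked covariance matrices; see Onatski, Moreira and Hallin (2013).

**Lemma A.10.** *Let $G$ be a $T\times T$ standard Wishart matrix with $n\ge7T$ degrees of freedom, and let $z\sim N(0,I_T)$ be independent of it. Let $F$ be measurable with $|F|\le1$, and let $w(z)$ be $1$ or $z_rz_t$. For each $m\ge1$, the function*

$$
s\mapsto\mathbb E[w(z)F(G+szz')]
$$

*is uniformly within $C_m(T/n)^{m/2}$ of a polynomial of degree at most $m-1$ on $[0,1]$.*

## Appendix B: Proofs

**Proof of Lemma A.1.** For martingale differences $d_t$, the Burkholder and Minkowski inequalities give $\|\sum_td_t\|_{L_q}\le Cq(\sum_t\|d_t\|_{L_q}^2)^{1/2}$. This bounds the linear sum and the diagonal of the double sum. Apply it again to $d_t=W_t\sum_{s<t}w_{st}U_s$, and likewise to the other triangle. For an elementary form, $\|w\|_F^2\le Tb$. ∎

**Proof of Lemma A.2.** Lemma A.1 and Assumption 3 give $\sum_ta_ty_t\lesssim\|a\|_2$. Hence $\bar y\lesssim T^{-1/2}$ and $T^{-1}\sum_{s,t}w(s-t)y_s\lesssim bT^{-1/2}$, and similarly with $y_t$. Replacing $\tilde x_t=y_t-\bar y$ by $y_t$ therefore costs $\lesssim b/T$.

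Since $\|\mathbb Ey_sy_t'-\Gamma(s-t)\|_{\max}\le C\theta^{s+t}$ and $\|\Gamma(h)\|_{\max}\le C\theta^{|h|}$, the mean of the resulting matrix differs from $\Gamma[w]$ by $\lesssim1/T$. Its $(k,l)$ entry is

$$
\sum_{i,j\ge0}\frac1T\sum_{s\le T-i,\ t\le T-j}w(s+i-t-j)\,(e_k'B_i\epsilon_s)(e_l'B_j\epsilon_t).
$$

After centering this has width $b$, because $|B_i'e_k|_*\le\psi\theta^i$. ∎

**Proof of Lemma A.3.** Since $f_\Omega(x,-y)=(-1)^pf_\Omega(x,y)$, take $y\ge0$. Conditioning on an independent $N(0,\Omega-\sigma^2I)$ component and rescaling reduces the claim to $\Omega=I$. Then $f_I=\prod_j(1-q_j)$, where $q_j=\bar\Phi(y-x_j)+\bar\Phi(y+x_j)\in[0,1]$ and $\bar\Phi$ is the normal tail function.

For $1\le m\le k$ we have $|\bar\Phi^{(m)}(z)|\le C_k\ell^{m/2}(\bar\Phi(z)+1/N)$. This is immediate for $z\le1$, follows from Mills' ratio for $1<z\le2\sqrt\ell$, and follows from Gaussian decay for larger $z$. Put $\Lambda=\sum_jq_j$. By the product rule, the sum to be bounded is at most

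$$
C_k\ell^{k/2}\sum_{|\mathcal J|\le k}\ \prod_{j\in\mathcal J}(q_j+1/N)\prod_{j\notin\mathcal J}(1-q_j)
\le C_k\ell^{k/2}(1+\Lambda)^ke^{k-\Lambda}\le C_k\ell^{k/2}.\qquad∎
$$

**Proof of Lemma A.4.** Let $\varphi(v)=G_{\Omega+(1-v)\Delta}(y)$ for $0<v\le1$. This covariance dominates $v\Omega$. The heat equation and Lemma A.3 give

$$
\varphi'(1)=-\tfrac12\langle\Delta,\nabla^2f_\Omega(0,y)\rangle,\qquad \varphi''(v)\lesssim\|\Delta\|_{\max}^2v^{-2}.
$$

With $v_0=T^{-2}$, Taylor's formula

$$
\varphi(v_0)=\varphi(1)-(1-v_0)\varphi'(1)+\int_{v_0}^1(v-v_0)\varphi''(v)\,dv
$$

proves the expansion for $\varphi(v_0)$.

Take independent $\hat Z\sim N(0,\Omega+\Delta)$ and $Z\sim N(0,\Omega)$. Then $\sqrt{1-v_0}\hat Z+\sqrt{v_0}Z-\hat Z\lesssim1/T$. Up to $T^{-2}$, the probability $G_{\Omega+\Delta}(y)$ therefore lies between the values of $\varphi(v_0)$ at thresholds $y\pm\delta$, with $\delta\lesssim1/T$. The approximating function, extended by zero to $y<0$, has Lipschitz constant $\lesssim1$ by Lemma A.3. ∎

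**Proof of Lemma A.5.** Write $VS=\sum_tX_t$, where $X_t=m_t\epsilon_t$ and $m_t=T^{-1/2}V\sum_{j\le T-t}B_j$. The rows of $m_t$ have $|\cdot|_*$ norm at most $CT^{-1/2}$. Define

$$
\tau_t=m_t\tau(\epsilon_t)m_t',\qquad \bar\tau_t=\tau_t-\mathbb E\tau_t,\qquad \rho_t=m_t\tau(\epsilon_t)\nabla_{\epsilon_t}L,
$$

$$
\bar\tau=\sum_t\bar\tau_t,\qquad \Theta=\sum_t\tau_t-\Omega,\qquad \rho=\sum_t\rho_t,\qquad \chi=\sum_t\bar\tau_t\otimes X_t .
$$

By truncation, the Stein identity extends to functions that grow polynomially together with their gradients. In particular, $\mathbb E\tau(\epsilon_t)=\Sigma_\epsilon$. Lemma A.1 and Assumption 3 give

$$
\tau_t,\ \rho_t,\ \Theta-\bar\tau,\ \chi-\mathbb E\chi\lesssim\frac1T,\qquad
\bar\tau,\ \mathbb E\chi,\ \mathbb E\rho\lesssim\frac1{\sqrt T},\qquad
\rho-\mathbb E\rho\lesssim\frac bT. \tag{B.1}
$$

To check the bounds involving $L$, it suffices to take $L$ elementary. First, $\rho_t\lesssim bT^{-3/2}\le1/T$. Next, an entry of $\rho$ is a sum of two terms of the form $T^{-3/2}\sum_{s,t}w_{st}U_sW_t$, where $U_s\lesssim1$ is a function of $\epsilon_s$ and $W_t\lesssim1$ is a centered function of $\epsilon_t$. Only the diagonal contributes to its mean, which is $\lesssim T^{-1/2}$. The part involving $\mathbb EU_s$ is a linear sum of order $b/T$. The remaining centered part is $\lesssim\sqrt b/T$. This proves (B.1), and also shows that $\Theta,\rho\lesssim T^{-1/2}$.

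For $0<v\le1$, let $f_v$ and its derivatives denote $f_{v\Omega}$ and its derivatives evaluated at $(\sqrt{1-v}\,VS,\ y+L)$. Let $g$ be any one of them. The Stein identity in $\epsilon_t$ gives, conditionally on the other errors,

$$
\mathbb E\langle X_t,\nabla g\rangle=\mathbb E\big[\sqrt{1-v}\,\langle\tau_t,\nabla^2g\rangle+\langle\rho_t,\nabla\partial_yg\rangle\big]. \tag{B.2}
$$

Together with the heat equation, this yields

$$
\frac d{dv}\mathbb Eg=-\frac12\mathbb E\langle\Theta,\nabla^2g\rangle-\frac{\mathbb E\langle\rho,\nabla\partial_yg\rangle}{2\sqrt{1-v}}. \tag{B.3}
$$

*Step 1: odd derivatives.* At $v=1$ the spatial argument is zero, so derivatives of odd order in $x$ vanish. Integrating (B.3) from $v$ to $1$ and using Lemma A.3,

$$
\|\mathbb E\nabla\partial_yf_v\|_{\rm sum}\lesssim T^{-1/2}v^{-1},\qquad
\|\mathbb E\nabla^3f_v\|_{\rm sum}\lesssim T^{-1/2}v^{-3/2}. \tag{B.4}
$$

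*Step 2: the Stein kernel term.* Let $\zeta(v)=\mathbb E\langle\bar\tau,\nabla^2f_v\rangle$. As $\bar\tau$ is centered,

$$
\zeta(1)=\mathbb E\langle\bar\tau,\nabla^2f_\Omega(0,y+L)-\nabla^2f_\Omega(0,y)\rangle\lesssim\sqrt b/T .
$$

Differentiate $\mathbb E\langle\bar\tau_s,\nabla^2f_v\rangle$ in $v$, apply (B.2) for each $t\ne s$, and sum over $s$. This gives

$$
\zeta'(v)=-\frac12\mathbb E\Big\langle\bar\tau\otimes\Theta-\sum_s\bar\tau_s\otimes\tau_s,\nabla^4f_v\Big\rangle
-\frac{\mathbb E\big\langle\bar\tau\otimes\rho-\sum_s\bar\tau_s\otimes\rho_s,\nabla^3\partial_yf_v\big\rangle+\mathbb E\langle\chi,\nabla^3f_v\rangle}{2\sqrt{1-v}} .
$$

By (B.1), the arrays paired with fourth derivatives are $\lesssim1/T$. Splitting $\chi$ into its mean and fluctuation and using (B.4) gives $\mathbb E\langle\chi,\nabla^3f_v\rangle\lesssim T^{-1}v^{-3/2}$. Hence $\zeta'(v)\lesssim T^{-1}v^{-2}(1-v)^{-1/2}$, and so $\zeta(v)\lesssim b/(Tv)$.

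*Step 3: conclusion.* Splitting $\rho$ in the same way gives $\mathbb E\langle\rho,\nabla\partial_yf_v\rangle\lesssim b/(Tv)$. Thus (B.3) yields

$$
\frac d{dv}\mathbb Ef_v\lesssim\frac{b}{Tv\sqrt{1-v}} .
$$

Also $\mathbb Ef_1-G_\Omega(y)\lesssim\mathbb EL^2\lesssim b/T$, because $\mathbb EL=0$. With $v_0=T^{-2}$, it follows that $\mathbb Ef_{v_0}-G_\Omega(y)\lesssim b/T$.

Let $Z\sim N(0,\Omega)$ be independent of the data. Then $\mathbb Ef_{v_0}$ differs from $\mathbb P(\|\sqrt{1-v_0}VS+\sqrt{v_0}Z\|_\infty\le y+L)$ by at most $\mathbb P(y+L<0)$. This is $\lesssim b/T$ for $y\ge y_0/2$, and is zero for $L=0$ and $y\ge0$. Remove the smoothing by shifting $y$ by $\delta\lesssim1/T$, as in Lemma A.4. We may assume $\delta\le y_0/2$, since the claim is otherwise trivial. ∎

**Proof of Theorem 1.** Put $\eta=r+b/T$. For the coverage bound we may assume that $\eta$ times any fixed constant and power of $\ell$ is small, since it is otherwise trivial.

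Fix $V$ and $u$, and let $G_\Omega(c_u)=u$. Since $G_\Omega(y)\le Cy$, we have $c_u\ge c$. The Gaussian isoperimetric inequality shows that $\Phi^{-1}\circ G_\Omega$ has slope at least $(\max_j\Omega_{jj})^{-1/2}$, where $\Phi$ is the standard normal distribution function. Hence $G_\Omega'(c_u)\ge c$. By Lemma A.3,

$$
L=-\frac{\langle V\Xi V',\nabla^2f_\Omega(0,c_u)\rangle}{2G_\Omega'(c_u)}
$$

has width $b$. Let $\Delta=V(\hat\Sigma-\Sigma)V'$. With probability at least $1-C/T$, both $|L|$ and $\|\Delta\|_{\max}$ are $\lesssim\sqrt\eta$, and $\|\Delta-V\Xi V'\|_{\max}\le4r$. On this event, Lemmas A.3 and A.4 and a Taylor expansion at $c_u$ give

$$
|F_V^*(c_u+L+z)-u-G_\Omega'(c_u)z|\le C\ell^C\eta\qquad\text{for }|z|\le\sqrt\eta .
$$

The terms linear in $L$ and $\Xi$ have cancelled. Taking $z=\pm z_0$ for a sufficiently large $z_0\lesssim\eta$ shows that $|\hat c_V(u)-c_u-L|\le z_0$. Lemma A.5 at $y=c_u\pm z_0$ now gives $\mathcal E\lesssim\eta$.

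Finally, Lemmas A.3–A.5 give $\sup_y|F_V^*-F_V|\lesssim\|\Delta\|_{\max}+1/T$. This is $\lesssim r+\sqrt{b/T}$ outside an event of probability $C/T$, which proves the bound on $\mathcal D^2$. ∎

**Proof of Theorem 2.** Work on the event $\|\hat{\mathbb A}-\mathbb A\|_\infty\le\xi$. The norm $z\mapsto\sup_j\theta^{-j}\|\mathbb A^jz\|_\infty$ lies between $\|z\|_\infty$ and $\psi\|z\|_\infty$. In this norm $\hat{\mathbb A}$ contracts by the factor $\theta+\psi\xi\le\bar\theta=(1+\theta)/2$. The estimated moving average coefficients therefore satisfy $\|\hat B_j\|_\infty\le\psi\bar\theta^j$. Also, $\hat{\mathcal B}-\mathcal B=\hat{\mathcal B}\sum_k(\hat A_k-A_k)\mathcal B$ has norm at most $C\xi$.

With $\hat M_t=\sum_{j\le T-t}\hat B_j$, the bootstrap covariance is

$$
\hat\Sigma=\frac1T\sum_{s,t}\kappa_b(s-t)\hat M_s\hat\epsilon_s\hat\epsilon_t'\hat M_t' .
$$

We have $\max_t\|\hat\epsilon_t\|_\infty\le C\max_t\|\tilde x_t\|_\infty\lesssim1$ and $\|\hat M_t-\hat{\mathcal B}\|_\infty\le C\bar\theta^{T-t}$. Replacing each $\hat M_t$ by $\hat{\mathcal B}$ thus costs $\lesssim b/T$.

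Put $\hat P_0=\hat{\mathcal B}$ and $\hat P_k=-\hat{\mathcal B}\hat A_k$, and define $P_k$ likewise from the true coefficients. Then $\hat{\mathcal B}\hat\epsilon_t=\sum_{k=0}^K\hat P_k\tilde x_{t-k}$ and $\sum_k\hat P_k=\sum_kP_k=I$. Let $R_m=\hat\Gamma[\kappa_b(\cdot+m)]$. Up to boundary terms $\lesssim b/T$, the matrix $\hat\Sigma$ equals

$$
\sum_{k,l}\hat P_kR_{k-l}\hat P_l'=R_0+\sum_{k,l}\hat P_k(R_{k-l}-R_0)\hat P_l'. \tag{B.5}
$$

For $|m|\le K$, the weights $\kappa_b(h+m)-\kappa_b(h)$ are bounded both by $C/b$ and by $C(1+h^2)/b^2$. Lemmas A.1 and A.2, applied to $b$ times these weights, give

$$
R_m-R_0\lesssim b^{-2}+b^{-1}\sqrt{b/T}\lesssim b^{-2}+b/T .
$$

Replacing $\hat P_k$ by $P_k$ in (B.5) therefore costs $\lesssim\xi(b^{-2}+b/T)$. By Lemma A.2, up to a matrix of width $b$ and a remainder $\lesssim b/T$, the result is

$$
\sum_h\kappa_b(h)\sum_{k,l}P_k\Gamma(h-k+l)P_l' .
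$$

The inner sum is the lag-$h$ autocovariance of the white noise $\mathcal B\epsilon_t$, so this expression equals $\Sigma$. Apply Theorem 1 with $r\lesssim\xi/b^2+b/T$. ∎

**Proof of Corollary 1.** We use the standard argument of Bickel, Ritov and Tsybakov (2009). By Lemma A.2, $T^{-1}\sum_t\tilde x_{t-k}\tilde x_{t-l}'-\Gamma(l-k)\lesssim T^{-1/2}$ for $0\le k,l\le K$. The true coefficient rows have bounded $\ell_1$ norm and solve the population normal equations. Hence, with probability at least $1-C/T$, the error of the Gram matrix $\hat G$ and the sample covariances between regressors and residuals at the true coefficients are all at most $\lambda/2$ entrywise.

Let $d$ be the estimation error in an equation with support $\mathcal J$. Comparing objective values gives

$$
0\le d'\hat Gd\le3\lambda\|d_{\mathcal J}\|_1-\lambda\|d_{\mathcal J^c}\|_1 .
$$

Thus $\|d\|_1\le4\sqrt s\|d\|_2$ and $(c-8s\lambda)\|d\|_2^2\le3\lambda\sqrt s\|d\|_2$. It follows that $\|d\|_1\le Cs\lambda$, and Theorem 2 applies. ∎

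**Proof of Theorem 3.** We may take $T$ large. For part 1, let $w^\circ$ be the weight in (2) without truncation. Then $(1-\pi)\kappa_b+\pi w^\circ=1$ and $|w^\circ(h)-1|\le Ch^2/\ell$. Since $\|\Gamma(h)\|_2\le C\theta^{|h|}$,

$$
\Gamma[w^\circ]\succeq\Sigma-(C/\ell)I\succeq0,\qquad \Gamma[w]-\Gamma[w^\circ]\lesssim1/T .
$$

Lemma A.2 applies to $w$ with width $1$. Therefore

$$
\|\Pi(\hat\Gamma[w])-\hat\Gamma[w]\|_{\max}\le\|\Gamma[w^\circ]-\hat\Gamma[w]\|_{\max}\lesssim T^{-1/2}.
$$

Applying Lemma A.2 also to $\kappa_b$ verifies the condition of Theorem 1 with $r\lesssim\pi T^{-1/2}+b/T\lesssim T^{-5/6}$.

For part 2, let $M=\hat\Gamma[1\{|h|\le\ell^2\}]$. For a unit vector $v$, the Gaussian vector $(v'y_t)_{t\le T}$ has a covariance matrix of bounded spectral norm. The variable $v'Mv$ is a quadratic form in this vector, whose matrix has spectral norm and squared Frobenius norm at most $C\ell^2/T$. The calculation in Lemma A.2 gives $\mathbb Ev'Mv=v'\Sigma v+o(1)$, uniformly in $v$.

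For any constant $c_0>0$, the Hanson–Wright inequality and a $1/4$-net of the sphere give

$$
\mathbb P(\|M-\mathbb EM\|_2>c_0)\le2\cdot9^N\exp(-c_1T/\ell^2),
$$

where $c_1>0$ depends on $c_0$. Under the condition on $N$, it follows that $M\succeq0$ with probability at least $1-C/T$. On that event $\hat\Sigma=M$, so Theorem 1 applies with $b=1$ and $r\lesssim1/T$. ∎

**Proof of Lemma A.6.** If $A=0$, then $S\sim N(0,\Sigma)$ is independent of the demeaned data, and both claims are exact. Otherwise $\|A\|_2\le CT^{-1/2}$. Summing (1) gives $S=T^{-1/2}\mathcal B(\sum_t\epsilon_t-Ay_T)$, which proves the covariance claim.

The score for $\mu$, multiplied by $T^{-1/2}\Sigma$, is

$$
S^\circ=T^{-1/2}\mathcal B\Big(\Sigma_\epsilon\mathcal B'\Sigma_\epsilon^{-1}\epsilon_1+\sum_{t\ge2}\epsilon_t\Big).
$$

The mean of the demeaned data does not depend on $\mu$. They are thus uncorrelated with $S^\circ$, and hence independent of it. Moreover, $\mathbb E\|V(S-S^\circ)\|_2^2\le CT^{-2}$.

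The conditional mean $m$ of $VS$ given the demeaned data therefore satisfies $\mathbb E\|m\|_2^2\le CT^{-2}$. The conditional law is Gaussian, with covariance $\operatorname{Cov}(VS)+O(T^{-2})$. Its total variation distance from the unconditional law is at most $C(\|m\|_2+T^{-2})$. Take expectations. ∎

**Proof of Lemma A.7.** Stack the $g_t$ into a vector $g$ and put $M=J^h\otimes\Delta$, so that $\vartheta_T\|M\|_F\le1/10$. The likelihood ratio is

$$
\det(I-\vartheta M)\exp\big(\vartheta g'Mg-\vartheta^2\|Mg\|_2^2/2\big).
$$

Apply $|1-z|\le\exp(-\operatorname{Re}z+|z|^2/2)$ to the eigenvalues of $\vartheta M$. For complex $|\vartheta|\le\vartheta_T$, this bounds the modulus of the likelihood ratio by

$$
C\exp\big(\vartheta_T|g'Mg-\operatorname{tr}M|+\vartheta_T^2\|Mg\|_2^2/2\big).
$$

This has bounded expectation under $\vartheta=0$, by the formula for the moment generating function of a Gaussian quadratic form. So $\mathbb E_\vartheta U$ extends to an analytic function bounded by $C$ on the disc, with derivative $\mathbb E_0[Us_h(\Delta)]$ at zero.

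Its Taylor polynomial $P$ of degree $d=\lceil\log_2T\rceil$ has error at most $C/T$ on $|\vartheta|\le\vartheta_T/2$. Hence $|P(\vartheta)-a_0-a_1\vartheta|\le C\beta$ on that real interval. Bernstein's inequality for polynomials gives $|P'(0)-a_1|\le Cd\beta/\vartheta_T$. ∎

**Proof of Lemma A.8.** The first claims hold because $H$ is a principal submatrix of $\hat\Sigma$ padded with zeros. Put $\beta=\mathcal E+1/T$ and $\Psi(z)=\mathbb P(|N(0,1)|\le z)$. Fix $z_1<z_2$ with $\Psi(z_i)\in\mathcal I$.

For $v$ equal to $e_j$, $e_k$ or (if $j\ne k$) $e_j-e_k$, let $R=(v'\hat\Sigma v/v'\Sigma v)^{1/2}$. Lemma A.6 gives

$$
|\mathbb E\Psi(z_iR)-\Psi(z_i)|\le C\beta,\qquad i=1,2. \tag{B.6}
$$

Define $q(r)=\lambda\{\Psi(z_1r)-\Psi(z_1)\}-\{\Psi(z_2r)-\Psi(z_2)\}$, with $\lambda$ chosen so that $q'(1)=0$. Then

$$
q'(r)=z_1\Psi'(z_1r)\big\{\lambda-(z_2/z_1)e^{-(z_2^2-z_1^2)r^2/2}\big\}
$$

has the sign of $r-1$, and $q''(1)>0$. Thus $q(r)\ge c\min\{(r-1)^2,1\}$ for $r\ge0$, and (B.6) implies

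$$
\mathbb E\min\{(R-1)^2,1\}\le C\beta. \tag{B.7}
$$

In particular, the event $\mathcal A=\{\hat\Sigma_{jj}\le8,\hat\Sigma_{kk}\le8\}$ has probability at least $1-C\beta$. On $\mathcal A$, the variable $R$ is bounded, and $R^2-1$ is a constant multiple of $\Psi(z_1R)-\Psi(z_1)$ plus $O((R-1)^2)$. By (B.6) and (B.7), the mean and second moment of $(R^2-1)1_{\mathcal A}$ are $O(\beta)$. Polarization finishes the proof. ∎

**Proof of Lemma A.9.** We may assume $\delta\le1/2$. The matrix $D=2I-J-J'$ has eigenvalues $4\sin^2(\pi i/(2T+2))\ge i^2/T^2$, $i=1,\dots,T$, and $\langle W,D\rangle\le4\delta$. Write $W$ in the eigenbasis of $D$. Its diagonal is nonnegative, so for any $x>0$,

$$
\frac12\le\sum_{i\le x}W_{ii}+\sum_{i>x}W_{ii}\le\sqrt{xv}+\frac{4\delta T^2}{x^2}.
$$

Take $x=1/(16v)$. ∎

**Proof of Lemma A.10.** Let $f(z)=\mathbb EF(G+zz')$ for fixed $z$. This function is even and bounded. It is continuous because $G$ has a density. Write its Hermite expansion as $f=\sum_df_d$, where $f_d$ is the component of order $2d$. Let $\|\cdot\|$ denote the Gaussian $L_2$ norm and $(x)_d=x(x+1)\cdots(x+d-1)$.

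Let $Y$ be a $T\times(n+1)$ standard Gaussian matrix. By rotation invariance, $\mathbb E[F(YY')\mid Yv]=f(Yv)$ for every unit vector $v$. Thus $\|f_d\|^2=\mathbb E[F(YY')f_d(Yv)]$. Average over uniformly distributed $v$, apply Cauchy–Schwarz, and use $\mathbb E[f_d(Yv)f_d(Y\tilde v)]=(v'\tilde v)^{2d}\|f_d\|^2$. For independent uniform $v,\tilde v$, this gives

$$
\|f_d\|^2\le\mathbb E(v'\tilde v)^{2d}=\frac{(1/2)_d}{((n+1)/2)_d}\le\frac{d!}{(n/2)_d}.
$$

Any Hermite component $g$ of order $2d$ satisfies

$$
\mathbb Eg(\sqrt s\,z)=(1-s)^dg(0),\qquad g(0)^2\le\|g\|^2\,(T/2)_d/d! .
$$

The identity can be checked on products of Hermite polynomials. The inequality follows from Cauchy–Schwarz and Mehler's formula at the origin.

Gaussian integration by parts gives

$$
\mathbb E[z_rz_tf_d(\sqrt s\,z)]=1\{r=t\}\,\mathbb Ef_d(\sqrt s\,z)+s\,\mathbb E(\partial_{rt}f_d)(\sqrt s\,z).
$$

Here $\partial_{rt}f_d$ has order $2d-2$ and norm at most $2d\|f_d\|$. Therefore $\mathbb E[w(z)f_d(\sqrt s\,z)]$ is a polynomial in $s$ of degree at most $d$. On $[0,1]$ it is bounded by $(2d+1)\sqrt{p_d}$, where

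$$
p_d=\frac{(T/2)_d}{(n/2)_d}=\prod_{i=0}^{d-1}\frac{T+2i}{n+2i}.
$$

We have $p_m\le C_m(T/n)^m$. Since $n\ge7T$, the $i$th factor is at most $(i+1)/(i+7)$, so $p_d\le C_mp_md^{-6}$ for $d\ge m$. The terms with $d\ge m$ thus sum to at most $C_m(T/n)^{m/2}$.

For $0<s\le1$, termwise integration is valid because the density ratio of $N(0,sI)$ to $N(0,I)$ is bounded. The case $s=0$ follows by continuity. ∎

**Proof of Theorem 4.** Let $g_t\in\mathbb R^n$ follow (A.1) with $\Sigma_0=I$ and $\Delta=e_je_k'$, $j\ne k$. We first construct, for some $n\ge N/3$, an $n\times n$ matrix function $H\succeq0$ of $(g_t)$ with bounded entries. It will not depend on $j,k,h$ or $\vartheta$, and for a constant $a_*$ it will satisfy

$$
|\mathbb E_\vartheta H_{jk}-a_*-\vartheta|\le C\beta,\qquad \mathbb E_0(H_{jk}-a_*)^2\le Cv \tag{B.8}
$$

in all these models. For the statement on Gaussian bootstraps, Lemma A.8 and (A.2) provide $H$, with $n=N$ and $a_*=0$.

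*Step 1: construction for an arbitrary bootstrap.* Let $n=\lfloor N/2\rfloor$. Take standard Gaussian white noises $\zeta_{0,t},\dots,\zeta_{n,t}$, independent of each other and of $(g_t)$, and set

$$
x_{i,t}=\zeta_{0,t}+\zeta_{i,t}+g_{i,t},\qquad x_{n+i,t}=\zeta_{0,t}+\zeta_{i,t}-g_{i,t},\qquad i\le n.
$$

If $N$ is odd, append another independent white noise. Since $g_{k,t}=(x_{k,t}-x_{n+k,t})/2$, this is a VAR with at most four nonzero coefficients, and it belongs to $\mathcal S_N$.

Lemma A.6 applies to the joint process $(\zeta,g)$. In particular, $(S_j,S_k)$ has variances $3+O(1/T)$ and covariance $1+\vartheta+O(1/T)$. Let $F_\vartheta$ be the distribution function of $\max(|S_j|,|S_k|)$. Let $F^*$ and $\hat c$ be its bootstrap distribution and quantile functions.

Fix a smooth probability density $\omega$ with compact support in $\{y:F_0(y)\in\operatorname{int}\mathcal I\}$. Define

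$$
M_{il}=\int\omega(y)\,\mathbb P^*(|S_i^*|\le y,\ |S_l^*|\le y)\,dy,\qquad i,l\le n.
$$

This is an average of outer products, so $M\succeq0$. Its entries lie in $[0,1]$, and $M_{jk}=\int\omega F^*$.

Define $\varphi$ by $\varphi(F_\vartheta(y))F_\vartheta'(y)=\omega(y)$. For large $T$, it is supported in $\mathcal I$ and has a uniformly bounded derivative. With $U=F^*\circ F_\vartheta^{-1}$, we have $F_\vartheta(\hat c(u))=\int_0^11\{U(w)<u\}\,dw$. By Fubini's theorem,

$$
\begin{aligned}
\int\varphi(u)\{F_\vartheta(\hat c(u))-u\}\,du
&=-\int_0^1\int_w^{U(w)}\varphi(u)\,du\,dw\\
&=-\int\omega\,(F^*-F_\vartheta)+O\Big(\sup_y|F^*-F_\vartheta|^2\Big).
\end{aligned}
$$

Taking expectations and using Lemma A.6 gives $|\mathbb E_\vartheta M_{jk}-\int\omega F_\vartheta|\le C\beta$.

Next, $\int\omega F_\vartheta=a_0+a_1\vartheta+O(1/T)$, where $a_0=\int\omega F_0$ and, by the heat equation,

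$$
a_1=2\int\omega(y)\{\phi_*(y,y)-\phi_*(y,-y)\}\,dy>0 .
$$

Here $\phi_*$ is the centered bivariate normal density with variances $3$ and covariance $1$. Also $\mathbb E_0(M_{jk}-a_0)^2\le v$. Integrating $M/a_1$ over the auxiliary white noises gives a matrix $H$ satisfying (B.8), with $a_*=a_0/a_1$.

*Step 2: the effective kernel.* Let $X$ be the $T\times n$ matrix with rows $g_t'$ and columns $X_j$. Put

$$
W=n^{-2}\,\mathbb E_0[XHX']\succeq0 .
$$

For $j\ne k$, the score is $s_h(e_je_k')=X_j'J^hX_k$. Lemma A.7 and (B.8) give $\mathbb E_0[H_{jk}X_j'J^hX_k]=1+O(\beta\sqrt T\log T)$. For $j=k$ this expectation is $O(T)$. Summing over $j$ and $k$,

$$
\langle W,J^h\rangle=1+O(\beta\sqrt T\log T+T/n),\qquad h=0,1 .
$$

Since $n\ge T/3$, we have $\mathbb E_0\|X\|_2^4\le Cn^2$. By (B.8), $\mathbb E_0\|H-a_*\mathbf 1\mathbf 1'\|_F^2\le C(n^2v+n)\le Cn^2v$. Using $\mathbb E_0[X\mathbf 1\mathbf 1'X']=nI_T$,

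$$
\|W\|_F\le n^{-2}\,\mathbb E_0\big[\|X\|_2^2\,\|H-a_*\mathbf 1\mathbf 1'\|_F\big]+|a_*|\sqrt T/n\le C\sqrt v .
$$

Lemma A.9 gives (3). ∎

**Proof of Theorem 5.** For the first claim, take $A=0$ and $\Sigma_\epsilon=\operatorname{diag}(\sigma^2,1,\dots,1)$, with $\sigma^2\in\{1,1+T^{-1/2}\}$. The mean is then independent of the demeaned data, so (B.6) and (B.7) hold for $v=e_1$ with $\mathcal E$ in place of $\beta$. The two models have Kullback–Leibler divergence at most $1/4$, so their total variation distance is bounded away from one. The two ratios $\hat\Sigma_{11}^{1/2}/\sigma$ cannot both be within $cT^{-1/2}$ of one. The left side of (B.7) is therefore at least $c/T$ in one of the models.

For the second claim, put $\beta=\sup_{\mathcal G_N}\mathcal E+1/T$ and $\delta=\beta\sqrt T\log T$. Constants may now depend on $a$. Let $H=H(X)$ be the matrix of Lemma A.8, where $X$ is the $T\times N$ data matrix.

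*Step 1: rotation invariance.* Take expectations under i.i.d. $N(0,\Sigma_0)$ rows, for any $I/2\preceq\Sigma_0\preceq I$. Define the linear maps

$$
\mathcal L_h(\Delta)=\mathbb E[Hs_h(\Delta)]-\Sigma_0^{1/2}(\Delta+\Delta')\Sigma_0^{1/2}.
$$

By (A.2) and Lemmas A.7 and A.8, each of the $N^2$ entries of $\mathcal L_h$ is a linear functional of norm at most $C\delta$ with respect to $\|\Delta\|_F$. Writing $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, we obtain

$$
\|\mathbb EH-\Sigma_0\|_F\le CN\beta,\qquad \mathbb E\|H-\Sigma_0\|_F^2\le CN^2\beta,\qquad \|\mathcal L_h\|_{HS}\le CN\delta. \tag{B.9}
$$

For orthogonal $O$, the bounds for $H$ at $O\Sigma_0O'$ give the same bounds for $O'H(XO')O$ at $\Sigma_0$. By convexity they survive averaging over Haar measure. We may therefore assume that $H(XO')=OH(X)O'$ for all $O$, with $0\preceq H\preceq8NI$.

For $X$ of rank $T$, the matrix $H(X)$ then commutes with every orthogonal map that fixes the rows of $X$. So it preserves the row space and is scalar on its orthogonal complement. As $G=XX'$ determines $X$ up to rotation,

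$$
H(X)=\alpha(G)I_N+X'\Theta(G)X
$$

for a scalar function $\alpha$ and a symmetric matrix function $\Theta$. The formula $\Theta(G)=G^{-1}X(H-\alpha I)X'G^{-1}$ shows that

$$
0\le\alpha(G)\le8N,\qquad \|\Theta(G)\|_2\le8N\|G^{-1}\|_2,\qquad \Theta(G)+\alpha(G)G^{-1}\succeq0. \tag{B.10}
$$

*Step 2: two variable eigenvalues.* Let $m=\lceil20a/(a-1)\rceil$ and $n=\lfloor(N-2)/(m+1)\rfloor$. For large $T$ we have $n\ge7T$ and $(T/n)^{m/2}\le CN^{-10}$. Put $\sigma_i=1-i/(2m)$ for $i=0,\dots,m$. Let $\Lambda$ be a diagonal matrix of order $N-2$ whose diagonal consists of the $\sigma_i$, each occurring at least $n$ times.

Take $\Sigma_0=\operatorname{diag}(s_1,s_2,\Lambda)$. The first two columns of $X$ are $\sqrt{s_1}z_1$ and $\sqrt{s_2}z_2$, with $z_1,z_2$ standard Gaussian, and

$$
G=G_0+s_1z_1z_1'+s_2z_2z_2',\qquad G_0=\sum_{i=0}^m\sigma_iG^{(i)} .
$$

The $G^{(i)}$ are independent standard Wishart matrices with at least $n$ degrees of freedom. For all $s_1,s_2\in[0,1]$, define

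$$
M(s_1,s_2)=\mathbb E[z_1z_1'\Theta(G)z_2z_2'],\qquad q(s_1,s_2)=\mathbb E\alpha(G)+s_1\mathbb E[z_1'\Theta(G)z_1].
$$

For positive $s_1,s_2$, these equal $\mathbb E[H_{12}z_1z_2']/\sqrt{s_1s_2}$ and $\mathbb EH_{11}$.

Now let $s_1,s_2\in\{\sigma_0,\dots,\sigma_m\}$. Coordinates with equal variance can be permuted. In the sums of squares in (B.9), the term for coordinate $1$ thus occurs at least $n$ times. The term for the pair $(1,2)$, taken with $\Delta=e_1e_2'$ in the last sum, occurs at least $n(n-1)$ times. Hence $\mathbb EH_{12}^2\le C\beta$, and

$$
|q(s_1,s_2)-s_1|\le C\sqrt N\beta,\qquad |\langle M(s_1,s_2),J^h\rangle-1|\le C\delta,\qquad \|M(s_1,s_2)\|_F^2\le C\beta. \tag{B.11}
$$

The last bound uses Bessel's inequality, since the entries of $z_1z_2'$ are orthonormal.

*Step 3: extrapolation to zero variance.* Choose Lagrange weights $\lambda_i$ such that $P(0)=\sum_i\lambda_iP(\sigma_i)$ for all polynomials $P$ of degree at most $m$. They depend only on $m$, and they satisfy $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\sigma_i=0$.

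Apply Lemma A.10 to $G^{(0)}+s_1z_1z_1'$, conditionally on $z_2$ and $G^{(1)},\dots,G^{(m)}$. By (B.10), $\|\Theta(G)\|_2\le16N\|(G^{(1)})^{-1}\|_2$, which is fixed under this conditioning. The inverse Wishart moment formula gives $\mathbb E\|(G^{(i)})^{-1}\|_2^2\le C$ for each $i$. Summing over matrix indices, $q$ and each entry of $M$ are within $CNT^2N^{-10}\le CN^{-7}$ of a polynomial of degree at most $m$ in $s_1$, for each fixed $s_2$. The same holds with $s_1$ and $s_2$ exchanged.

Extrapolating in each variable in turn gives, entrywise,

$$
M(0,0)=\sum_{i,j}\lambda_i\lambda_jM(\sigma_i,\sigma_j)+O(N^{-7}),
$$

and likewise for $q$. We have $M(0,0)=\mathbb E\Theta(G_0)$ and $q(0,0)=\mathbb E\alpha(G_0)$. Since $\beta\ge1/N$, (B.11) yields

$$
\mathbb E\alpha(G_0)\le C\sqrt N\beta,\qquad |\langle\mathbb E\Theta(G_0),J^h\rangle-1|\le C\delta,\qquad \|\mathbb E\Theta(G_0)\|_F^2\le C\beta .
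$$

*Step 4: positivity.* Put $R=\mathbb E[\alpha(G_0)G_0^{-1}]$. We have $G_0\succeq G^{(0)}\succeq(n/4)I$ with probability at least $1-e^{-cn}$. On the complement, use $\alpha\le8N$ and Cauchy–Schwarz. This gives $\|R\|_2\le C\beta/\sqrt N$. As $N\ge T$, it follows that $|\langle R,J^h\rangle|\le C\delta$ and $\|R\|_F\le C\beta$.

By (B.10), $W=\mathbb E\Theta(G_0)+R$ is positive semidefinite. It satisfies $|\langle W,J^h\rangle-1|\le C\delta$ for $h=0,1$, and $\|W\|_F^2\le C\beta$. Lemma A.9 gives $\beta^3T^{5/2}\log T\ge c$. For large $T$ the term $1/T$ in $\beta$ is negligible, and the claim follows. ∎

**Proof of Corollary 2.** Part 1 combines Theorems 3 and 5. The upper bounds in parts 2 and 3 follow from Theorem 2, since Corollary 1 gives $\xi\lesssim T^{-1/2}$ on $\mathcal S_N$.

For the lower bounds in part 2, use $v\le\beta$ and $\sqrt T/N\le T^{-5/6}$ in (3). For either definition of $\beta$, this gives $\beta\ge cT^{-5/6}(\log T)^{-1/3}$.

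In part 3, (3) gives $\beta\log T+\sqrt T/N\ge T^{-1/2-2d-o(1)}$. Both $\sqrt T/N$ and $v$ are polynomially smaller than the right side, because $a>1+2d$ and $d<1/6$. The bound therefore holds for $\sup_{\mathcal S_N}\mathcal E$. ∎
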